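# Wide Unit-Norm Hermite Students Have Local Minima Nearly Orthogonal to Every Teacher

Claude

*Autonomous unpublished manuscript*

We consider a one-layer student with $n$ unit-norm neurons, trained on Gaussian inputs to match a teacher with $k\ge n$ orthonormal neurons. Both networks have unit output weights and the same Hermite activation of even degree $\rho\ge4$. For every $\epsilon>0$ and every multiple $n$ of a very large number $n_0$, we construct a nondegenerate local minimum of the population squared loss at which every student has overlap at most $\epsilon$ with every teacher. The same holds after the repulsion between students is multiplied by any fixed positive constant. Consequently, as $n\to\infty$, the worst local minimum achieves a vanishing fraction of the possible improvement over chance. In the other direction, every local minimum is strictly better than chance, and if the repulsion is scaled by $1/n$, every local minimum has an overlap of at least $\rho^{-1/2}$.

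## 1 Introduction

Two questions lead to this paper.

(1) What can gradient flow guarantee without a good initialization? Ottlik proves convergence to the global optimum from "split-cone" initializations, where the students start near different teachers. In his simulations from other initializations, two students often compete for one teacher at a "tight-balance" critical point. Such a pair has still found a teacher. One might therefore hope that every local minimum recovers a fixed fraction of the teacher network, or at least one neuron.

(2) Can reweighting the loss help? The squared loss consists of a student–teacher attraction and a student–student repulsion. Ottlik's multi-neuron guarantee multiplies the repulsion by $1/n$, and it is natural to ask what a constant factor would achieve.

We show that both hopes fail for wide networks. For every fixed positive weight on the repulsion, there are stable configurations in which no student is even weakly aligned with a teacher.

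### 1.1 Related works

The model is that of Ottlik, who identifies its global minima and studies the critical points for two students and two teachers. For $\rho=4$ and $n=k=d$, it is the unit-norm reconstruction objective for orthogonal tensor decomposition. Ge et al. (2015) leave the landscape of that objective open and design a different one.

Two limiting cases are well behaved. Without repulsion, a generic student converges to its nearest teacher [Şimşek et al. (2024)]. With repulsion replaced by an orthogonality constraint, and $\rho=4$, $n=k=d$, every local optimum is global [Jin (2026)]. Ren et al. (2025) prove recovery from small random initialization in high dimension, with trainable norms and mild over-parameterization.

The spurious minima we know of for orthonormal teachers are comparatively mild.

- For ReLU, most students in the examples of Safran and Shamir (2018) are close to teachers. The families of Arjevani and Field (2021) have bounded loss as the width grows. See also Huang et al. (2026).
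- For unconstrained tensor decomposition of odd order, Arjevani et al. (2021) find low-loss spurious minima numerically. In the families of Arjevani and Vinograd (2023), the critical points of high loss are saddles.

Wang et al. (2020) also construct bad minima, using a specially chosen target tensor. We know of no earlier local minimum of the present model that is nearly orthogonal to all teachers.

Our construction borrows several ideas: generalized Hadamard matrices over finite fields [Drake (1979)], Maiorana–McFarland functions [McFarland (1973)], and orthogonal blocks placed on sets that meet in single points [Wocjan and Beth (2005); Fickus et al. (2012)]. Our view of the Hessian follows the theory of prestress stability [Connelly and Whiteley (1996)].

### 1.2 Our model

Let $\rho\ge4$ be even and let $H_\rho$ be the normalized Hermite polynomial. The students are $w_1,\dots,w_n\in\mathbb S^{d-1}$, the rows of a matrix $W$. The teachers $v_1,\dots,v_k$ are orthonormal, and we take $v_l=e_l$. For $\lambda>0$, define

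$$L_\lambda(W)=\lambda\sum_{i<j}(w_i^\top w_j)^\rho-\sum_{i=1}^n\sum_{l=1}^k(w_i^\top v_l)^\rho .$$

The squared loss corresponds to $\lambda=1$, since

$$\frac12\,\mathbb E_{x\sim\mathcal N(0,I_d)}\Big(\sum_iH_\rho(w_i^\top x)-\sum_lH_\rho(v_l^\top x)\Big)^2=L_1(W)+\frac{n+k}2 .$$

Ottlik's Lemma 3.2 uses $\lambda=1/n$.

For $n\le k$, the minimum of $L_\lambda$ is $-n$, attained by copying distinct teachers. We call $L_\lambda=0$ the *chance level*. It is the value when the students are orthogonal to each other and to all teachers. A local minimum is *nondegenerate* if its Hessian on $(\mathbb S^{d-1})^n$ is positive definite. Unmarked matrix norms are Frobenius norms.

### 1.3 Contributions

Section 2 constructs nondegenerate local minima with arbitrarily small overlaps, for every fixed $\lambda>0$ and suitable large widths (Theorem 2.5). It also shows that, for $n\le k$, the worst local minimum lies $(1-o(1))n$ above the optimum, and always less than $n$ above it (Corollary 2.7). Section 3 gives the consequence for gradient flow. Section 4 relates the examples to tensor decomposition and superposition.

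The appendices complete all proof sketches.

## 2 Critical point analysis

### 2.1 Derivatives

Write $\rho=2p+2$, $q=2p+1$ and $G=WW^\top$. Let $\bar W$ be $W$ with its columns beyond $k$ set to zero, and let $\circ$ denote entrywise powers. Then $W$ is critical exactly when there are multipliers $\mu_1,\dots,\mu_n$ with

$$MW=\lambda^{-1}\bar W^{\circ q},\qquad M=\operatorname{diag}(\mu_i)+(G-I)^{\circ q}.\tag{1}$$

Let $U$ be a tangent direction, with rows $u_i\perp w_i$, and put $\dot G=UW^\top+WU^\top$. Differentiating the Lagrangian twice shows that the spherical Hessian at a critical point is $\rho\lambda\mathcal H$, where

$$\mathcal H(U)=\operatorname{tr}(U^\top MU)+q\sum_{i<j}G_{ij}^{2p}\dot G_{ij}^2-\frac q\lambda\sum_{i}\sum_{l\le k}w_{il}^{2p}u_{il}^2.\tag{2}$$

The last term is the obstacle: a student spread over many teachers gains by concentrating on one. The middle term must block every such move, including moves made by many students together.

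### 2.2 One cluster

The students will form clusters, each built from the following matrix. Fix

$$K=2^{10},\qquad Q=2K,\qquad c=\frac1{3Q^2}.$$

**Lemma 2.1 (Cluster matrix).** *Fix $N\ge1$. For every sufficiently large $D$, put $t=Q^{2D}$ and $m=K^2t$. There are an orthogonal $m\times m$ matrix $C$, with column set $B$, and a "type" map $\theta:B\to\mathbb F_2^{2D}$ taking each value equally often, such that the following hold.*

*(a) Every row and column has exactly $t$ nonzero entries, each equal to $\pm t^{-1/2}$.*

*(b) The matrices $E_s=C\operatorname{diag}\big((-1)^{s\cdot\theta(\sigma)}\big)_{\sigma\in B}\,C^\top$, for $s\in\mathbb F_2^{2D}$, have disjoint supports. The nonzero entries of $E_s$ have a common modulus $\nu_s$. We call $(i,j)$ a contact if it lies in one of these supports.*

*(c) If $Z$ vanishes wherever $C$ does, then*
$$\sum_{(i,j)\ \mathrm{contact}}(ZC^\top+CZ^\top)_{ij}^2\ge4c^2\|Z\|^2 .$$

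*(d) There are a $2K(K-1)N$-regular graph $\mathcal P$ on $B$ and a type-preserving involution $\pi$ of $B$ with three properties. The two columns of an edge have disjoint supports. The supports of their images under $\pi$ share exactly $t/K^2$ rows. Whenever $C_{i\sigma'}=0$, at least $N$ neighbors $\sigma$ of $\sigma'$ have $C_{i\sigma}\ne0$.*

*Proof Sketch.* We take the tensor square of a signed point–hyperplane incidence matrix over $\mathbb F_Q$. The types are quadratic functions whose Fourier transforms are supported on different lines through the origin. Part (c) reduces to the connectivity of graphs on $\mathbb F_Q$, which follows from Weil's bound. See Appendix A. □

Let $\omega$ be a positive function of the type with mean one, and write

$$\omega_\theta=1+\sum_{s\neq0}\hat\omega_s(-1)^{s\cdot\theta}.$$

A *cluster* consists of the rows of $C\operatorname{diag}(\sqrt\omega)$. Its Gram matrix is $G_{\rm cl}=I+\sum_{s\ne0}\hat\omega_sE_s$. Since $E_0=I$, part (b) shows that these rows are unit vectors. Define

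$$g_s=t\nu_s|\hat\omega_s|,\qquad \psi_\theta=\sum_{s\ne0}g_s^{2p}\hat\omega_s(-1)^{s\cdot\theta}.$$

Part (b) also gives

$$t^{2p}(G_{\rm cl}-I)^{\circ q}=\sum_{s\ne0}g_s^{2p}\hat\omega_sE_s=C\operatorname{diag}(\psi)C^\top.\tag{3}$$

### 2.3 Gluing clusters into a critical point

We now place many clusters on overlapping sets of teacher coordinates. Put $\Delta=4K(K-1)N$.

**Lemma 2.2 (Gluing).** *For each type $\theta$, let $r_\theta$ be a positive multiple of $2^\Delta$. There is a nonempty family of at most $2^{m\Delta}(\max_\theta r_\theta)^m$ clusters, in which cluster $\alpha$ places its columns bijectively on a set $S_\alpha$ of coordinates, such that:*

*(i) Each used coordinate receives columns of a single type $\theta$, from exactly $r_\theta$ clusters.*

*(ii) Two clusters share at most one coordinate, unless they are "partners". Partners share exactly two. On these, one partner, the "receiver", places an edge $e$ of $\mathcal P$, and the other places $\pi(e)$. Each cluster is a receiver exactly once for each edge of $\mathcal P$.*

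*(iii) For fixed $\alpha$, the sets $S_\beta\setminus S_\alpha$ are disjoint as $\beta$ ranges over its partners.*

*Proof Sketch.* The clusters are the elements of a finite abelian group, and the coordinates are cosets of subgroups. See Appendix B.1. □

Let $W$ contain the rows of all clusters, extended by zeros, with a teacher on every used coordinate. By (ii) and Lemma 2.1(d), **the supports of two students in different clusters share at most one coordinate.**

For a used coordinate $l$, a subscript $l$ on a function of the type means its value at the type of $l$. Let $\mathbf c_{\alpha l}\in\mathbb R^n$ be the column of $C$ that $\alpha$ places on $l$, extended by zeros. These vectors form an orthonormal basis of $\mathbb R^n$. Column $l$ of $W$ is $\sqrt{\omega_l}\,\mathbf c_l$, where $\mathbf c_l=\sum_\alpha\mathbf c_{\alpha l}$.

Give all students the multiplier $\mu_i=t^{-2p}\mu$. Students of different clusters that share $l$ have $G_{ij}=w_{il}w_{jl}$, so $|G_{ij}|=\omega_l/t$. Together with (3), this yields

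$$t^{2p}M=\sum_{\alpha,l}\kappa_l\,\mathbf c_{\alpha l}\mathbf c_{\alpha l}^\top+\sum_l\omega_l^q\,\mathbf c_l\mathbf c_l^\top,\qquad\kappa_\theta=\mu+\psi_\theta-\omega_\theta^q.\tag{4}$$

Put $A=t^p/\lambda$. Column $l$ of $t^{2p}\lambda^{-1}W^{\circ q}$ is $A\omega_l^p$ times column $l$ of $W$. Hence (1) holds if

$$A\omega_\theta^p=\kappa_\theta+r_\theta\,\omega_\theta^q\qquad\text{for every type }\theta.\tag{5}$$

**Lemma 2.3 (Exact balance).** *Fix $\rho$, $N$, $\Lambda>0$ and $g\ge\Lambda2^\Delta$. For all large $D$ and every $\lambda\in(0,\Lambda]$, equation (5) has a solution in which $\omega$ has mean one, every $r_\theta$ is a multiple of $2^\Delta$, and*

$$g\le g_s\le3g\ \ (s\ne0),\qquad1\le\kappa_\theta\le3,\qquad\omega_\theta=1+o(1),\qquad r_\theta=(1+o(1))A .$$

*The errors tend to zero as $D\to\infty$, uniformly in $\theta$ and $\lambda$.*

*Proof Sketch.* We choose a target $\omega$, round the resulting values of $r_\theta$, and correct $\omega$ and $\mu$ by Brouwer's theorem. See Appendix B.2. □

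### 2.4 Stability

**Lemma 2.4 (Positive Hessian).** *In Lemma 2.3, suppose also that $N\ge10^5q^2K^2/c^2$ and $g\ge9q/c$. For all large $D$, uniformly in $\lambda\le\Lambda$, the resulting critical point satisfies $t^{2p}\mathcal H(U)\ge\frac12\|U\|^2$ for every tangent $U$.*

*Proof Sketch.* The clusters sharing a teacher cancel its attraction, up to a remainder of order $q^2$ in these units. This remainder acts only on moves within the students' supports. By Lemma 2.1(c), such a move either changes the contacts inside a cluster or makes students move into other coordinates of their cluster. Large $g$ makes the first option expensive. Large $N$ makes the second expensive, because students of partner clusters occupy those directions. See Appendix B.3. □

### 2.5 Minima

**Theorem 2.5 (Minima nearly orthogonal to all teachers).** *Fix an even $\rho\ge4$, $\epsilon\in(0,1)$ and $\Lambda>0$. There is $b_0=b_0(\rho,\epsilon,\Lambda)$ such that, for every $\lambda\in(0,\Lambda]$, some integer $n_0\le(2+1/\lambda)^{b_0}$ has the following property.*

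*If $n$ is a positive multiple of $n_0$ and $d\ge k\ge\epsilon n$, then $L_\lambda$ has a nondegenerate local minimum $W$ with*

$$\max_{i,l}|w_i^\top v_l|\le\epsilon\qquad\text{and}\qquad L_\lambda(W)\ge-\epsilon^{\rho-2}n .$$

*All its students lie in the span of at most $\epsilon n$ teachers.*

*Proof.* Choose $N$ as in Lemma 2.4, then $g=\max(9q/c,\Lambda2^\Delta)$, and then $D$ large. None of these choices depends on $\lambda$. Lemmas 2.2–2.4 give a nondegenerate local minimum with

$$n_0\le m2^{m\Delta}(2t^p/\lambda)^m$$

students. Disjoint copies of the gluing still satisfy (i)–(iii), so the same proof covers every multiple $n$ of $n_0$.

All entries of $W$ have modulus at most $\sqrt{2/t}$, and at most $n/\min_\theta r_\theta$ coordinates are used. For large $D$, these quantities are at most $\epsilon$ and $\epsilon n$. Finally,

$$L_\lambda(W)\ge-\sum_{i,l}w_{il}^\rho\ge-\epsilon^{\rho-2}n.\qquad\square$$

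The next result limits how bad any example can be.

**Proposition 2.6.** *Let $\rho\ge4$ be even, $n\le k\le d$ and $\lambda>0$. Every local minimum satisfies $L_\lambda(W)<0$ and*

$$\max_{i,l}|w_i^\top v_l|\ge\min\Big\{\frac1{\sqrt\rho},\frac1{2\sqrt{\lambda n}}\Big\}.$$

*Proof Sketch.* A direction orthogonal to all other students forces $\mu_i\ge0$. We then test (2) at the largest overlap. See Appendix C. □

**Corollary 2.7 (The worst local minimum).** *Fix an even $\rho\ge4$. Let $n\le k_n\le d_n$, and let $\lambda_n$ be bounded with $\lambda_n\ge n^{-o(1)}$. The supremum of $L_{\lambda_n}$ over its local minima is $-o(n)$, while the global minimum is $-n$.*

*Proof.* The supremum is at most zero by Proposition 2.6. For the lower bound, fix $\epsilon\in(0,1)$, so that $n_0=n^{o(1)}$. Apply Theorem 2.5 to $n_0\lfloor n/n_0\rfloor$ students, and let the remaining students copy distinct unused teachers.

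The new students are orthogonal to all others, so (1) and (2) split. Each new student has $\mu_i=1/\lambda$ and contributes $\|u_i\|^2/\lambda$ to $\mathcal H$. We obtain a local minimum of value at least $-\epsilon^{\rho-2}n-n_0$. Since $\epsilon$ is arbitrary, the claim follows. □

## 3 Dynamics

### 3.1 Initializations that never recover a teacher

**Corollary 3.1.** *Fix an even $\rho\ge4$, $\lambda>0$ and $\epsilon\in(0,1)$. For infinitely many $n$ and all $d\ge k\ge n$, there is a nonempty open set of initializations from which spherical gradient flow on $L_\lambda$ keeps every student–teacher overlap below $\epsilon$ for all time.*

*Proof.* Apply Theorem 2.5 with $\epsilon/2$. A nondegenerate local minimum is an asymptotically stable equilibrium of gradient flow. □

An assumption on the initialization, such as Ottlik's split cones, is therefore needed even for weak recovery of a single teacher uniformly in the width. Excluding a set of measure zero does not suffice, and neither does escaping saddle points.

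### 3.2 Squared versus correlation loss

Under the correlation loss, $\lambda=0$, almost every initialization sends each student to a teacher, up to sign [Şimşek et al. (2024)]. The traps of Corollary 3.1 are thus created by the repulsion.

Ottlik's scaling $\lambda=1/n$ excludes them, since Proposition 2.6 then forces an overlap of at least $\rho^{-1/2}$ at every local minimum. By Theorem 2.5, no fixed positive weight, small or large, gives a lower bound independent of the width.

## 4 Broader connections

**Tensor decomposition.** The squared reconstruction error $\|\sum_iw_i^{\otimes\rho}-\sum_lv_l^{\otimes\rho}\|^2$ equals $n+k+2L_1$. For $n=k=d$ and $\rho=4$, Theorem 2.5 shows that the reconstruction objective considered by Ge et al. (2015) has local minima that approximate no component. Their squared error is almost twice that of the zero tensor. The relation between high loss and high Hessian index that Arjevani and Vinograd (2023) observe for unconstrained problems therefore does not extend to this constrained one.

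**Superposition.** In our minima, each student mixes many teachers almost equally, and each used teacher is shared by many students. Meanwhile, for $k\ge n$, at least a $1-\epsilon$ fraction of the teachers is untouched. This superposition is stable although there is room for every student to copy its own teacher.

## 5 Discussion and future directions

The widths in our construction are astronomically large, and we have not tried to reduce them. For the squared loss, the smallest possible maximal overlap at a local minimum tends to zero along our widths and is at least of order $n^{-1/2}$. Its true rate is open. So is the behavior for weights between $1/n$ and $n^{-o(1)}$.

Our results concern the worst case. They do not show that a random initialization is likely to reach these minima. They also rely on fixed norms and output weights, and we do not know whether similar minima exist when these are trained.

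## References

Y. Arjevani, J. Bruna, M. Field, J. Kileel, M. Trager, and F. Williams. Symmetry breaking in symmetric tensor decomposition, 2021. arXiv:2103.06234.

Y. Arjevani and M. Field. Analytic study of families of spurious minima in two-layer ReLU neural networks: a tale of symmetry II, 2021. arXiv:2107.10370.

Y. Arjevani and G. Vinograd. Symmetry & critical points for symmetric tensor decomposition problems, 2023. arXiv:2306.07886.

R. Connelly and W. Whiteley. Second-order rigidity and prestress stability for tensegrity frameworks. *SIAM J. Discrete Math.*, 9, 1996.

D. A. Drake. Partial λ-geometries and generalized Hadamard matrices over groups. *Canad. J. Math.*, 31, 1979.

M. Fickus, D. G. Mixon, and J. C. Tremain. Steiner equiangular tight frames. *Linear Algebra Appl.*, 436, 2012.

R. Ge, F. Huang, C. Jin, and Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*, 2015. arXiv:1503.02101.

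J. Huang, B. Loureiro, and S. Sarao Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks, 2026. arXiv:2604.09412.

D. Jin. Local maxima of the entrywise $\ell_4$ norm on the orthogonal group, 2026. arXiv:2607.12431.

R. L. McFarland. A family of difference sets in non-cyclic groups. *J. Combin. Theory Ser. A*, 15, 1973.

C. J. Moreno and O. Moreno. Exponential sums and Goppa codes: I. *Proc. Amer. Math. Soc.*, 111, 1991.

B. Ottlik. Gradient flow dynamics of teacher-student distillation with the squared loss. Manuscript.

Y. Ren, E. Nichani, D. Wu, and J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks, 2025. arXiv:2504.19983.

I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018. arXiv:1712.08968.

B. Şimşek, A. Bendjeddou, and D. Hsu. Learning Gaussian multi-index models with gradient flow: time complexity and directional convergence, 2024. arXiv:2411.08798.

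X. Wang, C. Wu, J. D. Lee, T. Ma, and R. Ge. Beyond lazy training for over-parameterized tensor decomposition, 2020. arXiv:2010.11356.

P. Wocjan and T. Beth. New construction of mutually unbiased bases in square dimensions. *Quantum Inf. Comput.*, 5, 2005.

## A The cluster matrix

We prove Lemma 2.1. Let $\mathbb F=\mathbb F_Q$, let $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ be the trace, and put $\chi(z)=(-1)^{\operatorname{Tr}z}$. Since $Q=2^{11}$, we have $\operatorname{Tr}1=1$. Hence $\mathbb F=Y\oplus\mathbb F_2$, where $Y=\ker\operatorname{Tr}$ has $K$ elements.

We use the following case of **Weil's bound** [Moreno and Moreno (1991)]. If a nonconstant rational function $\varphi$ over $\mathbb F$ has exactly $j$ poles, all simple and all in $\mathbb F\cup\{\infty\}$, then

$$\Big|\sum_z\chi(\varphi(z))\Big|\le2(j-1)\sqrt Q,$$

where the sum runs over the other points of $\mathbb F\cup\{\infty\}$.

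### A.1 Definition and part (a)

Define

$$f(z)=\mathbb 1[z=0]-\mathbb 1[z=1]=\frac1K\sum_{\operatorname{Tr}\eta=1}\chi(\eta z).$$

Let $C_0$ have rows $(a,b)$ and columns $(x,y)$ in $\mathbb F^D\times Y$, with entries

$$Q^{-D/2}f(a\cdot x+b+y).$$

We call $x$ the *position* of a column. Each row has exactly one nonzero entry at each position. Each column has exactly one nonzero entry for each $a$.

For $h:\mathbb F^D\to\mathbb R$, put $\hat h(\zeta)=\sum_xh(x)\chi(\zeta\cdot x)$ and

$$Rh(a,b)=\sum_xh(x)f(a\cdot x+b)=\frac1K\sum_{\operatorname{Tr}\eta=1}\chi(\eta b)\,\hat h(\eta a).\tag{6}$$

We have $\sum_{y\in Y}f(z+y)f(z'+y)=f(z+z')$. Viewing $h$ as a function of a column's position, it follows that

$$\big(C_0\operatorname{diag}(h)C_0^\top\big)_{i,i+\gamma}=Q^{-D}Rh(\gamma).\tag{7}$$

Since $R1(\gamma)=Q^D\mathbb 1[\gamma=0]$, the matrix $C_0$ is orthogonal. Set $C=C_0\otimes C_0$. This proves (a).

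### A.2 Types and part (b)

Write $x_i=\operatorname{Tr}x_i+\bar x_i$ with $\bar x_i\in Y$. Fix a linear identification of $Y$ with $\mathbb F_2^5\times\mathbb F_2^5$, and write $\bar x_i=(x_i',x_i'')$. Define $F:\mathbb F^D\to\mathbb F_2^D$ by

$$F_j(x)=\operatorname{Tr}x_j+\sum_{\substack{i+i'=j\\ i,i'\ge1}}x_i'\cdot x_{i'}''.$$

For fixed $\bar x$, the trace bits correspond bijectively to the values of $F$, so $F$ takes each value equally often. The type of a column of $C$ is the pair of values of $F$ at its two positions.

Call $\zeta\in\mathbb F^D\setminus\{0\}$ *normalized* if its last nonzero entry is $1$. Let $s\in\mathbb F_2^D\setminus\{0\}$ have its last nonzero entry at $j$, and put $\phi_s=(-1)^{s\cdot F}$. We compute $\hat\phi_s(\zeta)$ in three steps.

1. The sum over the trace bits vanishes unless $\operatorname{Tr}\zeta_i=s_i$ for all $i$.
2. For $i\ge j$, the variable $\bar x_i$ does not occur in $s\cdot F$. The sum over it vanishes unless $\zeta_i\in\mathbb F_2$, in which case step 1 gives $\zeta_i=s_i$.
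3. In the remaining variables, the quadratic part is $\sum_{i,i'<j}s_{i+i'}\,x_i'\cdot x_{i'}''$, where $s_{i+i'}=0$ for $i+i'>j$. Its coefficient matrix is anti-triangular with ones on the anti-diagonal, hence invertible. Summing over $x'$ leaves exactly one $x''$, so the modulus of the sum is nonzero and independent of $\zeta$.

Thus $\hat\phi_s$ has constant nonzero modulus on the normalized $\zeta$ with $(\operatorname{Tr}\zeta_i)_i=s$, and it vanishes elsewhere. Each line through the origin contains one normalized vector, so at most one term of (6) is nonzero. Therefore $R\phi_s$ has constant modulus on its support

$$\Omega_s=\{(\zeta/\eta,b):\ \zeta\text{ normalized},\ (\operatorname{Tr}\zeta_i)_i=s,\ \operatorname{Tr}\eta=1,\ b\in Y\}.$$

Together with $\Omega_0=\{0\}$, these sets partition

$$\Omega=\{0\}\cup\{(\zeta/\eta,b):\ \zeta\text{ normalized},\ \operatorname{Tr}\eta=1,\ b\in Y\}.$$

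Taking tensor products in (7) proves (b). The contacts are the pairs $(i,i+\gamma)$ with $\gamma\in\Omega\times\Omega$.

### A.3 Part (c)

We first show that, for every character $\xi$ of $\mathbb F^D\times Y$ and every $h$,

$$\sum_{\gamma\in\Omega,\ \xi(\gamma)=1}Rh(\gamma)^2\ge cQ^D\|h\|^2.\tag{8}$$

Write $\xi(a,b)=\chi(\xi_1\cdot a+\xi_2b)$, where we may take $\xi_2\in Y$. Fix a normalized $\zeta$ and put $h_\zeta(z)=\sum_{\zeta\cdot x=z}h(x)$. Then

$$Rh(\zeta/\eta,b)=h_\zeta(\eta b)-h_\zeta(\eta b+\eta).$$

The map $(\eta,b)\mapsto\{\eta b,\eta b+\eta\}$ is a bijection onto the unordered pairs $\{z,z'\}$ of opposite traces. The condition $\xi(\zeta/\eta,b)=1$ becomes

$$\chi\Big(\frac{\xi_1\cdot\zeta+\xi_2z}{z+z'}\Big)=1.$$

It is symmetric in $z,z'$ because $\chi(\xi_2)=1$. The pairs satisfying it form a graph on $\mathbb F$.

Let $z_1\ne z_2$ have equal trace, and put $a_i=\xi_1\cdot\zeta+\xi_2z_i$. Their number of common neighbors is

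$$\frac18\sum_{z\ne z_1,z_2}\big(1-\chi(z+z_1)\big)\Big(1+\chi\Big(\frac{a_1}{z+z_1}\Big)\Big)\Big(1+\chi\Big(\frac{a_2}{z+z_2}\Big)\Big).$$

Expand the product. The constant term sums to $Q-2$. Each of the other seven terms is either identically $+1$ or is $\pm\chi(\varphi)$, where $\varphi$ is nonconstant with only simple poles, all in $\{z_1,z_2,\infty\}$. In the second case, Weil's bound shows that its sum has modulus at most $4\sqrt Q$, including the correction for omitted points.

Since $Q-2-28\sqrt Q>0$, a common neighbor exists. The graph therefore has diameter at most three. With $\bar h_\zeta$ the mean of $h_\zeta$,

$$\sum_{\text{edges}}\big(h_\zeta(z)-h_\zeta(z')\big)^2\ge\frac{(\max h_\zeta-\min h_\zeta)^2}3\ge\frac1{3Q}\sum_z(h_\zeta(z)-\bar h_\zeta)^2=c\sum_{\eta\ne0}\hat h(\eta\zeta)^2 .$$

Sum over $\zeta$ and add the term $Rh(0)^2=\hat h(0)^2$. Parseval's identity gives (8).

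Now let $Z$ vanish wherever $C$ does. Row $i$ of $Z$ is row $i$ of $C$ multiplied by a function $h_i$ of the pair of positions. Expand $h_i=\sum_\xi\xi(i)h^\xi$ in the characters of the row group $(\mathbb F^D\times Y)^2$. Then $\|Z\|^2=(m/t)\sum_\xi\|h^\xi\|^2$. By (7), the left side of (c) equals

$$\frac m{t^2}\sum_\xi\sum_{\gamma\in\Omega\times\Omega}(1+\xi(\gamma))^2\big((R\otimes R)h^\xi(\gamma)\big)^2.$$

Keep only the $\gamma$ on which both factors of $\xi$ equal one. Inequality (8) bounds a smallest singular value from below, so it passes to tensor products. The inner sum is therefore at least $4c^2t\|h^\xi\|^2$. This proves (c).

### A.4 Part (d)

Distinct columns of $C_0$ at the same position have disjoint supports. Columns $(x,y)$ and $(x',y')$ at different positions share $Q^D/K$ rows, because $a\cdot(x+x')+y+y'\in\mathbb F_2$ holds for a fraction $1/K$ of all $a$.

Let $e_D$ be the last basis vector of $\mathbb F^D$. Choose a set $T$ of $N$ vectors outside the line $\mathbb Fe_D$. In $\mathcal P$, join the column $(x,y;\tilde x,\tilde y)$ to every column

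$$(x,y';\tilde x+\tau,\tilde y')\qquad\text{with }y'\ne y,\quad\tau\in T,\quad\tilde y'\in Y.$$

Add the analogous edges with the two factors exchanged. The degree is $2K(K-1)N$, and joined columns have disjoint supports.

Let $\pi$ act on each factor by $(x,y)\mapsto(x+ye_D,y)$. This is an involution. It preserves types, since $\operatorname{Tr}y=0$ and $F$ does not depend on $\bar x_D$. The images of two joined columns have different positions in both factors, so they share $t/K^2$ rows.

Finally, suppose row $i$ vanishes at $(x,y;\tilde x,\tilde y)$, say in the first factor. There is a unique $y'\ne y$ such that its first factor is nonzero at $(x,y')$. For each $\tau\in T$, there is a unique $\tilde y'$ such that its second factor is nonzero at $(\tilde x+\tau,\tilde y')$. This gives $N$ neighbors in the support of the row. □

## B Critical point analysis proofs

### B.1 Proof of Lemma 2.2

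By Lemma 2.1(d), the edge sets $\mathcal P$ and $\pi\mathcal P$ are disjoint. Their union $\mathcal E$ is $\Delta$-regular. Index the clusters by the group

$$\Gamma=\mathbb F_2^{\mathcal E}\times\prod_{\sigma\in B}\mathbb Z\big/\big(2^{-\Delta}r_{\theta(\sigma)}\big)\mathbb Z,$$

whose size satisfies the stated bound. Let $\Gamma_\sigma$ be generated by the $\sigma$th cyclic factor and the basis vectors $\mathbf 1_e$ with $\sigma\in e$. It has order $r_{\theta(\sigma)}$.

The coordinates are the pairs $(\sigma,\alpha+\Gamma_\sigma)$. Call $\alpha$ even or odd according to the number of ones in its $\mathbb F_2^{\mathcal E}$ part. On the coordinate $(\sigma,\alpha+\Gamma_\sigma)$, an even $\alpha$ places column $\sigma$ and an odd $\alpha$ places column $\pi(\sigma)$. Since $\pi$ preserves types, (i) holds.

For $\sigma\ne\sigma'$, the intersection $\Gamma_\sigma\cap\Gamma_{\sigma'}$ is $\{0,\mathbf 1_e\}$ if $e=\{\sigma,\sigma'\}\in\mathcal E$, and is trivial otherwise. Two distinct clusters therefore share more than one coordinate exactly when they differ by some $\mathbf 1_e$, and then they share exactly two. These are the partners, and they have opposite parities. For $e\in\mathcal P$, an even $\alpha$ is the receiver in its pair with $\alpha+\mathbf 1_e$, and an odd $\alpha$ is the receiver in its pair with $\alpha+\mathbf 1_{\pi(e)}$. This proves (ii).

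If distinct partners $\alpha+\mathbf 1_e$ and $\alpha+\mathbf 1_{e'}$ share a coordinate with label $\sigma$, then $\mathbf 1_e+\mathbf 1_{e'}\in\Gamma_\sigma$. Hence $\sigma\in e\cap e'$, and that coordinate belongs to $S_\alpha$. This proves (iii). □

### B.2 Proof of Lemma 2.3

Each $E_s$ is orthogonal, so $m^{-1/2}\le\nu_s\le1$. Whenever all $g_s\le3g$,

$$\sum_{s\ne0}|\hat\omega_s|\le4^D\,\frac{3g\sqrt m}t=3gK(4/Q)^D=o(1).$$

In that case $\omega=1+o(1)$ and $\psi=o(1)$ uniformly. Also $A\ge t/\Lambda\to\infty$.

Define $r(\omega,\mu)=1+A\omega^{-p-1}-\mu\omega^{-q}$. Equation (5) says that

$$r_\theta=r(\omega_\theta,\mu+\psi_\theta).$$

Let $\omega^0$ have mean one and coefficients $\hat\omega^0_s=2g/(t\nu_s)$ for $s\ne0$. Round the numbers $r(\omega^0_\theta,3)$ one at a time to multiples $r_\theta$ of $2^\Delta$, choosing the sign of each error opposite to the running total. The errors $\varepsilon_\theta=r(\omega^0_\theta,3)-r_\theta$ satisfy

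$$|\varepsilon_\theta|\le2^\Delta,\qquad\Big|\sum_\theta\varepsilon_\theta\Big|\le2^\Delta.$$

In particular, $r_\theta=(1+o(1))A$.

Let $\delta$ range over the cube $\|\delta-\varepsilon\|_\infty\le\frac14$. Its mean satisfies $|\bar\delta|\le\frac14+o(1)$. Set

$$\omega=\omega^0+\frac{\delta-\bar\delta}{(p+1)A},\qquad\mu=3+\bar\delta.$$

Then $\omega$ has mean one, and

$$|g_s-2g|\le t2^\Delta/A\le\Lambda2^\Delta\le g.$$

The estimates of the first paragraph apply, so $\kappa_\theta=2+\bar\delta+o(1)\in[1,3]$.

In this range, $\partial_\omega r=-(1+o(1))(p+1)A$ and $\partial_\mu r=-1+o(1)$. Since $\delta$ is bounded independently of $D$,

$$\Phi_\theta(\delta):=r(\omega_\theta,\mu+\psi_\theta)-r_\theta=\varepsilon_\theta-\delta_\theta+o(1)$$

uniformly on the cube. For large $D$, the continuous map $\delta\mapsto\delta+\Phi(\delta)$ sends the cube into itself. By Brouwer's theorem it has a fixed point, which solves (5). □

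### B.3 Proof of Lemma 2.4

Take $D$ large enough that $\omega$ and $\omega^{2p}$ lie in $[\frac12,2]$. We use two parts of $U$.

- $U_{\rm on}$ keeps the entries where $W$ is nonzero.
- $U_{\rm off}$ keeps the entries $(i,l)$ where $w_{il}=0$ and $l\in S_\alpha$, with $\alpha$ the cluster of $i$.

Let $\mathcal R(U)$ be the sum of $\dot G_{ij}^2$ over all ordered contacts in all clusters. It depends only on $U_{\rm on}+U_{\rm off}$. Its diagonal terms vanish when $U$ is tangent.

**Notation at one coordinate.** Fix a used coordinate $l$, and write $\omega=\omega_l$ and $r=r_l$. For each of the $r$ clusters $\alpha$ on $l$, consider its $t$ students that are nonzero at $l$. Let $W_\alpha$, $U_\alpha$ and $\mathbf c_\alpha$ be the restrictions of $W$, $U$ and $\mathbf c_{\alpha l}$ to these rows. The columns of $C$ are orthogonal, and students of different clusters share at most one coordinate. Hence, for $\alpha\ne\beta$,

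$$W_\alpha e_l=\sqrt\omega\,\mathbf c_\alpha,\quad W_\alpha^\top\mathbf c_\alpha=\sqrt\omega\,e_l,\quad W_\alpha W_\beta^\top=\omega\,\mathbf c_\alpha\mathbf c_\beta^\top,\quad\|W_\alpha\|_{\rm op}^2\le2.\tag{9}$$

Define

$$P_\alpha=I-\mathbf c_\alpha\mathbf c_\alpha^\top,\qquad y_\alpha=U_\alpha e_l,\qquad z_\alpha=U_\alpha^\top\mathbf c_\alpha,\qquad z=\sum_\alpha z_\alpha,$$

$$\dot G^{\alpha\beta}=U_\alpha W_\beta^\top+W_\alpha U_\beta^\top,\qquad\mathcal J_l=\sum_{\alpha<\beta}\|P_\alpha\dot G^{\alpha\beta}P_\beta\|^2,\qquad\mathcal J=\sum_l\mathcal J_l.$$

Summing over coordinates gives

$$\sum_{l,\alpha}\|y_\alpha\|^2=\|U_{\rm on}\|^2,\qquad\sum_{l,\alpha}\|z_\alpha\|^2=\|U\|^2.\tag{10}$$

The second identity holds because the $\mathbf c_{\alpha l}$ form an orthonormal basis.

**Step 1: cancelling the attraction.** Insert (4) and (5) into (2). Use $1\le\kappa_l\le3$ and the bound $t|G_{ij}|\ge g\ge1$ on contacts. This gives

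$$t^{2p}\mathcal H(U)\ge\|U\|^2-3q\|U_{\rm on}\|^2+g^2\mathcal R(U)+\sum_l\omega_l^{2p}\mathcal S_l,\tag{11}$$

where

$$\mathcal S_l=\omega\|z\|^2+q\sum_{\alpha<\beta}\|\dot G^{\alpha\beta}\|^2-qr\omega\sum_\alpha\|y_\alpha\|^2.$$

No pair of students is counted twice, since students of different clusters share at most one coordinate.

Decompose each block orthogonally:

$$\sum_{\alpha<\beta}\|\dot G^{\alpha\beta}\|^2=\mathcal J_l+\sum_{\alpha\ne\beta}\|P_\alpha\dot G^{\alpha\beta}\mathbf c_\beta\|^2+\sum_{\alpha<\beta}(\mathbf c_\alpha^\top\dot G^{\alpha\beta}\mathbf c_\beta)^2.$$

By (9), $\dot G^{\alpha\beta}\mathbf c_\beta=\sqrt\omega\,y_\alpha+W_\alpha z_\beta$. The last sum is therefore

$$\omega\sum_{\alpha<\beta}(\mathbf c_\alpha^\top y_\alpha+\mathbf c_\beta^\top y_\beta)^2\ge(r-2)\omega\sum_\alpha(\mathbf c_\alpha^\top y_\alpha)^2.$$

Put $b_\alpha=W_\alpha^\top P_\alpha y_\alpha$. Expanding the squares shows that the middle sum is at least

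$$(r-1)\omega\sum_\alpha\|P_\alpha y_\alpha\|^2+2\sqrt\omega\sum_\alpha b_\alpha^\top(z-z_\alpha).$$

The terms proportional to $r$ now cancel. With $b=\sum_\alpha b_\alpha$, we obtain

$$\mathcal S_l\ge q\mathcal J_l-2q\omega\sum_\alpha\|y_\alpha\|^2+\omega\|z\|^2+2q\sqrt\omega\,b^\top z-2q\sqrt\omega\sum_\alpha b_\alpha^\top z_\alpha.$$

By (9), the $b_\alpha$ are pairwise orthogonal and $\|b_\alpha\|^2\le2\|y_\alpha\|^2$. Thus

$$\omega\|z\|^2+2q\sqrt\omega\,b^\top z\ge-q^2\|b\|^2\ge-2q^2\sum_\alpha\|y_\alpha\|^2,$$

$$2q\sqrt\omega\,b_\alpha^\top z_\alpha\le\tfrac18\|z_\alpha\|^2+32q^2\|y_\alpha\|^2.$$

It follows that

$$\mathcal S_l\ge q\mathcal J_l-\tfrac18\sum_\alpha\|z_\alpha\|^2-36q^2\sum_\alpha\|y_\alpha\|^2.$$

Substituting into (11), and using (10) and $q\ge3$,

$$t^{2p}\mathcal H(U)\ge\tfrac34\|U\|^2+\mathcal J+g^2\mathcal R(U)-73q^2\|U_{\rm on}\|^2.\tag{12}$$

**Step 2: partners control $U_{\rm off}$.** Let $\alpha,\beta$ be partners with receiver $\alpha$, sharing the coordinates $l,l'$. Use the notation at $l$. By Lemma 2.1(d),

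$$W_\alpha e_{l'}=0,\qquad\|W_\beta e_{l'}\|^2=\omega_{l'}/K^2.$$

Let $h$ be the unit vector along $W_\beta e_{l'}$. By (9), $h\perp\mathbf c_\beta$. Therefore

$$W_\beta^\top h=\frac{\sqrt{\omega_{l'}}}K\,e_{l'}+v,$$

where $v$ is supported on $S_\beta\setminus S_\alpha$ and $\|v\|^2\le2$. Consequently,

$$\frac{\sqrt{\omega_{l'}}}K\,P_\alpha U_\alpha e_{l'}=P_\alpha\dot G^{\alpha\beta}P_\beta h-P_\alpha U_\alpha v-P_\alpha W_\alpha U_\beta^\top h.$$

Columns $l$ and $l'$ of $P_\alpha W_\alpha$ vanish, so its nonzero columns lie in $S_\alpha\setminus S_\beta$. Write $U[\alpha,\beta]$ for the submatrix of $U$ with rows in cluster $\alpha$ and columns in $S_\beta\setminus S_\alpha$. Then

$$\frac1{2K^2}\|P_\alpha U_\alpha e_{l'}\|^2\le3\|P_\alpha\dot G^{\alpha\beta}P_\beta\|^2+6\|U[\alpha,\beta]\|^2+6\|U[\beta,\alpha]\|^2.$$

Sum over all partner pairs and both orders of $l,l'$.

- By Lemma 2.2(iii), the right sides total at most $3\mathcal J+12\|U\|^2$.
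- The components removed by $P_\alpha$ are $\mathbf c_\alpha^\top U_\alpha e_{l'}=z_\alpha^\top e_{l'}$. By (10), their squares total at most $\|U\|^2$.
- By Lemmas 2.1(d) and 2.2(ii), every entry of $U_{\rm off}$ occurs in at least $N$ of the vectors $U_\alpha e_{l'}$.

Together these give

$$N\|U_{\rm off}\|^2\le25K^2\big(\|U\|^2+\mathcal J\big).\tag{13}$$

**Step 3: contacts control $U_{\rm on}$.** Apply Lemma 2.1(c) in each cluster, with $Z=U_{\rm on}\operatorname{diag}(\sqrt\omega)$. Each cluster matrix has squared operator norm at most $2$, so $\mathcal R(U_{\rm off})\le8\|U_{\rm off}\|^2$. Hence

$$2c^2\|U_{\rm on}\|^2\le\mathcal R(U_{\rm on})\le2\mathcal R(U)+16\|U_{\rm off}\|^2.$$

By (13) and the choices of $g$ and $N$,

$$73q^2\|U_{\rm on}\|^2\le\frac{73q^2}{c^2}\Big(\mathcal R(U)+\frac{200K^2}N\big(\|U\|^2+\mathcal J\big)\Big)\le g^2\mathcal R(U)+\tfrac14\big(\|U\|^2+\mathcal J\big).$$

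Substituting into (12) gives $t^{2p}\mathcal H(U)\ge\frac12\|U\|^2$. The direction $U$ was an arbitrary tangent matrix, so the bound includes moves toward unused teachers and out of the teachers' span. □

## C Bounds at every local minimum

We prove Proposition 2.6. At a local minimum, define

$$\Sigma_i=\mu_iI+q\sum_{j\ne i}G_{ij}^{2p}w_jw_j^\top-\frac q\lambda\sum_{l\le k}w_{il}^{2p}e_le_l^\top.$$

By (2), $\Sigma_i$ is positive semidefinite on $w_i^\perp$. By (1), $\Sigma_iw_i=-(q-1)\mu_iw_i$.

If $\mu_i<0$, then $\Sigma_i\succeq0$ on all of $\mathbb R^d$. But $n-1<d$, so some unit vector $x$ is orthogonal to every other student, and $x^\top\Sigma_ix\le\mu_i<0$. This is a contradiction, so $\mu_i\ge0$.

Taking the inner product of row $i$ of (1) with $w_i$ now gives

$$0\le\lambda\mu_i=\sum_{l\le k}w_{il}^\rho-\lambda\sum_{j\ne i}G_{ij}^\rho.\tag{14}$$

Summing over $i$, we obtain $L_\lambda(W)\le-\frac12\sum_i\sum_{l\le k}w_{il}^\rho$.

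Let $a=\max_{i,\,l\le k}|w_{il}|$. If $a=0$, rotating one student toward $e_1$ strictly decreases the loss. Hence $a>0$ and $L_\lambda(W)<0$.

Choose $(i,l)$ attaining $a$. By (14), both $\lambda\mu_i$ and $\lambda\sum_{j\ne i}G_{ij}^\rho$ are at most $a^{2p}$. Decomposing $e_l$ along $w_i$ and $w_i^\perp$ gives $e_l^\top\Sigma_ie_l\ge-(q-1)\mu_ia^2$. Rearranging this and applying Hölder's inequality,

$$\frac{q-1}q\,a^{2p}(1-a^2)\le\lambda\sum_{j\ne i}G_{ij}^{2p}w_{jl}^2\le a^{2+4p^2/\rho}(\lambda n)^{2/\rho}.$$

Since $2+4p^2/\rho-2p=4/\rho$, we have

$$(\lambda na^2)^{2/\rho}\ge(1-1/q)(1-a^2).$$

If $a^2\le1/\rho$, the right side is at least $1-2/\rho$. Then $\lambda na^2\ge(1-2/\rho)^{\rho/2}\ge\frac14$, which proves the overlap bound. □
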